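# Shrinking the Test Set of an Integer Program by Reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $A$ and $c$, and consider the programs $Min\ cx : Ax=b,\ x\in\mathbf N^n$ for all $b$ at once. Their reduced Gröbner basis is a test set of least cardinality, yet it can be exponentially large in the encoding length even when $n=3$. We ask how far it can be shrunk by passing to another family of integer programs that has the same optimal values and whose right hand side is linear in $b$. The size of such a reformulation is its number of variables plus its number of Gröbner basis elements. When $n-\mathrm{rank}\,A$ is fixed, we construct a reformulation of size polynomial in $n$ and $\log\Delta$, where $\Delta$ bounds the maximal minors of $A$. Solutions are lifted to it, and the optimum is recovered from it, by linear maps. We then prove two lower bounds valid for all reformulations, however large their coefficients. Some knapsack problems in three variables need size $\Omega((\log\Delta)^{1/4})$. The dual of the $h\times h$ assignment problem, which is totally unimodular, needs size $2^{h^{\Omega(1)}}$.

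KEY WORDS: INTEGER PROGRAMMING, TEST SETS, GRÖBNER BASES, REFORMULATION, CUTTING PLANES, MONOTONE CIRCUITS.

## 1 Introduction

This paper concerns the family $\mathrm{IP}_{\{A,c\}}$ of all programs $Min\ cx: Ax=b,\ x\in\mathbf N^n$ with a given matrix $A$ and cost $c$. A test set for the family is a finite list of moves, one of which improves any given non-optimal solution. Building on work of Conti and Traverso [4], Thomas [20] showed that the reduced Gröbner basis is a minimal test set. Minimal need not mean small. For $A=[N+1,\ N,\ 1]$ the basis can have at least $N$ elements, although $A$ is written with $O(\log N)$ digits.

To compute the basis, Thomas passes to an extended family with artificial variables. The extended family has the same optimal values on feasible right hand sides, and its reduced Gröbner basis contains the original one. We ask whether some other extended family can have a much *smaller* basis. We admit any family with the same optimal values whose right hand side depends linearly on $b$, and we count its variables together with its Gröbner basis elements. The analogous question about the inequalities of a linear program goes back to Yannakakis [22]. We know of no earlier study of it for test sets.

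In fixed dimension, large test sets have so far been handled by encoding them. Barvinok and Woods [1] and De Loera, Haws, Hemmecke, Huggins, Sturmfels and Yoshida [7] compute short rational generating functions for them when $n$ is fixed. The encoded set is still exponentially large. We show that after a reformulation an explicit list of polynomial length suffices, and that only the corank $n-\mathrm{rank}\,A$ needs to be fixed. Solvability in polynomial time does not account for this, since we also give a totally unimodular family with no reformulation of polynomial size.

The plan is as follows. Section 2.1 defines reformulations. Section 2.2 finds a short list of cutting plane proofs that serves every infeasible right hand side. Section 2.3 turns the list into a family with a small test set (Theorem 2.3.3). In Section 3.1 we show that a power of the encoding length is unavoidable already for three variables (Theorem 3.1.3). In Section 3.2 we convert test sets into monotone Boolean circuits and deduce the bound for the assignment problem (Corollary 3.2.4). Section 4 compares these results with earlier ones.

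## 2 A Small Test Set in Fixed Corank

### 2.1 Reformulations of a Family of Integer Programs

Let $A\in\mathbf Z^{m\times n}$ have rank $m\ge1$ and let $c\in\mathbf Q^n$. The *corank* is $r=n-m$. We write $\Delta$ for the maximum of 2 and the absolute values of the $m\times m$ minors of $A$. Logarithms are to base 2.

The *$b$-fiber* is the set $\{x\in\mathbf N^n:Ax=b\}$. It is non-empty exactly when $b$ lies in the monoid $\mathbf NA$ generated by the columns of $A$. For every family considered we assume that the optimal value $\varphi(b)$ is finite on $\mathbf NA$. Ties in cost are broken by a term order, which gives a total order $>_c$. The least point of a fiber is its *optimum*. We call $x$ *cheapest* if $cx=\varphi(Ax)$, regardless of ties. If $x\le y$ in $\mathbf N^n$ and $y$ is cheapest, then so is $x$.

A vector $g=g^+-g^-$ in $\ker A\cap\mathbf Z^n$ has *tail* $g^+$ and *head* $g^-$. It is *improving* if $g^+>_cg^-$, in which case $cg\ge0$. A *test set* is a finite set of improving vectors such that each non-optimal $x\in\mathbf N^n$ satisfies $x\ge g^+$ for one of them.

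We use the following facts from [20, Sections 2.1 and 3.2]. Subtracting elements of a test set for as long as possible leads from any solution to the optimum. The reduced Gröbner basis $\mathcal G$ is a test set with one element for each component-wise minimal non-optimal point. Every test set has all these points among its tails, so none is smaller than $\mathcal G$. Finally, $\mathcal G$ lies in the Graver test set, so by Carathéodory's theorem its entries are at most $r\Delta$ in absolute value.

Primes will mark the data of a second family.

**Definition 2.1.1** *A reformulation of $IP_{\{A,c\}}$ is a family $IP_{\{A',c'\}}$, with a term order and a rational matrix $D$, such that $Db\in\mathbf NA'$ and $\varphi'(Db)=\varphi(b)$ for all $b\in\mathbf NA$. Its size is $n'+|\mathcal G'|$. It is faithful if in addition:*

*(1) the $Db$-fiber is empty whenever the $b$-fiber is empty;*

*(2) some $U\in\mathbf N^{n'\times n}$ satisfies $A'U=DA$ and $c'U=c$;*

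*(3) some rational matrix $P$ with $PU=I$ and $cP=c'$ maps the optimum of the $Db$-fiber to the optimum of the $b$-fiber, for all $b\in\mathbf NA$.*

A faithful reformulation is used as follows: lift a solution $x$ to $Ux$, walk to the optimum with $\mathcal G'$, and apply $P$. Our construction will be faithful. Our lower bounds do not assume this.

**Example 2.1.2** Consider $Min\ z:(N+1)x+Ny+z=b$. For $0\le j<N$ the point $(j,0,N-j)$ is beaten by $(0,j+1,0)$. If $j+z<N$, every solution in the fiber of $(j,0,z)$ has $x+y\le j$, so $(j,0,z)$ is the only cheapest one. Hence $|\mathcal G|\ge N$. Putting $k=x+y$ and $s=x+z$ gives the relaxation

$$Min\ z:\quad Nk+s=b,\quad (N+1)k-y+z=b,\quad (s,k,y,z)\in\mathbf N^4 .$$

With lexicographic tie-breaking, the two vectors $(N,-1,-N-1,0)$ and $(0,0,1,1)$ form a test set. Indeed, if neither applies then $s<N$ and $yz=0$, and these conditions determine the point within its fiber. At that point $x=k-y$ equals $k$ or $s$, so $x\ge0$. The relaxation therefore has the original optimal value, and is a reformulation of size 6.

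In this example the walk may pass through points with $k-y<0$. Leaving the original fiber in this way is essential to the saving.

**Remark 2.1.3** Suppose a linear map $P$ sends each $Db$-fiber onto the $b$-fiber, and that within these fibers $Py>_cP\tilde y$ implies $y>_{c'}\tilde y$. Lift a non-optimal $x$ and walk to the optimum. The first step $g$ that changes the image gives an improving vector $Pg$ that applies at $x$. Thus $P\mathcal G'$ contains a test set, and $|\mathcal G'|\ge|\mathcal G|$. The same observation for Graver bases appears in [14, Lemma 31].

### 2.2 Cutting Plane Proofs for All Right Hand Sides

For the rest of Section 2, constants in $O(\cdot)$ depend only on $r$, and running times are for fixed $r$. Let $M\in\mathbf Z^{k\times r}$, with $k\ge2$, have rows $M_1,\dots,M_k$ and entries at most $H\ge2$ in absolute value. Put $Q_u=\{v\in\mathbf R^r:Mv\le u\}$ for $u\in\mathbf Z^k$.

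**Definition 2.2.1** *A scheme of length $L$ for $M$ is a sequence of vectors $\lambda^j\in\mathbf Q_{\ge0}^{k+j-1}$, $j=1,\dots,L$, such that the rows $M_{k+j}=\sum_i\lambda^j_iM_i$ are integral and $M_{k+L}=0$. For $u\in\mathbf Z^k$ put $u_{k+j}=\lfloor\sum_i\lambda^j_iu_i\rfloor$. The scheme refutes $u$ if $u_{k+L}<0$.*

A scheme is a Chvátal-Gomory proof whose multipliers are chosen before $u$ is known. An integer point of $Q_u$ satisfies every inequality $M_{k+j}v\le u_{k+j}$, so $Q_u$ has no integer point if $u$ is refuted.

We need Khinchine's flatness theorem (see [13]). It gives an integer $\omega=\omega(r)$ such that on any convex body in $\mathbf R^r$ without integer points, some non-zero integral linear form varies by at most $\omega$. The theorem also holds for a non-empty $Q_u$ without integer points. To see this, add $1/2$ to each entry of $u$ and intersect with growing balls. The resulting bodies contain a common ball, so only finitely many forms can occur, and one of them serves for all radii.

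That polynomially many directions suffice as $u$ varies is an idea of Kannan [12]; see also [8]. We use it in the following form.

**Lemma 2.2.2** *Let $M$ have rank $r\ge1$. One can compute in polynomial time a set $\mathcal D\subset\mathbf Q^k_{\ge0}$ of $O(k^r(\log H)^{r-1})$ vectors with the following properties. Each $\lambda\in\mathcal D$ has at most $r$ non-zero entries, each of $O(\log H)$ bits, and $\lambda M$ is a primitive integer vector. If $Q_u$ is non-empty and has no integer point, then some $\lambda\in\mathcal D$ satisfies $\lambda(u-Mv)\le2\omega$ for all $v\in Q_u$.*

Proof: Let $I$ index $r$ independent rows, and let $\delta$ be the absolute value of their determinant. Let $\Lambda_I$ be the set of non-zero $\lambda\ge0$ supported in $I$ for which $\lambda M$ is integral. Their entries are multiples of $1/\delta$.

Consider the members of $\Lambda_I$ with all entries less than 1. Group them by recording, for each of the first $r-1$ indices in $I$, whether that entry is zero and, if not, which interval $[2^{-j},2^{1-j})$ contains it. There are at most $(\log\delta+2)^{r-1}$ groups. From each group keep a vector whose remaining entry is least. This is an integer program in $r$ variables, solvable in polynomial time [15]. Keep also the unit vectors indexed by $I$.

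Every $\lambda\in\Lambda_I$ now satisfies $\tilde\lambda\le2\lambda$ for some kept $\tilde\lambda$. This remains true after dividing each $\tilde\lambda$ by the greatest common divisor of the entries of $\tilde\lambda M$. Let $\mathcal D$ consist of the resulting vectors, for all $I$.

Given $u$, take a non-zero integral form $a$ that varies by at most $\omega$ on $Q_u$. A basic optimal dual solution $\lambda$ of $\max\{av:v\in Q_u\}$ lies in some $\Lambda_I$, and $\lambda(u-Mv)\le\omega$ on $Q_u$. Since $u-Mv\ge0$ there, any $\tilde\lambda\in\mathcal D$ with $\tilde\lambda\le2\lambda$ has the required property. □

Cook, Coullard and Turán [5] refute a single system with a number of cuts bounded in terms of $r$, by removing one lattice hyperplane at a time. We carry out their argument without reference to $u$.

**Theorem 2.2.3** *There are constants $\kappa(r)$, with $\kappa(1)=0$ and $\kappa(2)=1$, for which the following holds. One can compute in polynomial time a list of at most $k^{O(1)}(\log H)^{\kappa(r)}$ schemes for $M$, such that every $u\in\mathbf Z^k$ with $Q_u\cap\mathbf Z^r=\emptyset$ is refuted by one of them. Each scheme has length $O(1)$ and has $O(1)$ non-zero multipliers, each of $O(\log H)$ bits.*

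Proof: We use induction on $r$. For $r=0$, the $k$ schemes that copy one inequality suffice. If $\mathrm{rank}\,M<r$, a unimodular change of coordinates with entries of $O(\log H)$ bits makes one column zero, and we delete that column. So let $M$ have rank $r\ge1$.

The cone $\{\lambda\ge0:\lambda M=0\}$ has at most $k^{r+1}$ extreme rays. Each has a generator with at most $r+1$ non-zero entries of $O(\log H)$ bits. These generators are schemes of length one. By Farkas' lemma they refute every $u$ with $Q_u=\emptyset$.

Next fix $\lambda\in\mathcal D$ and put $a=\lambda M$. Choose a unimodular matrix $[v_0\ V]$, with entries of $O(\log H)$ bits, such that $av_0=1$ and $aV=0$. We represent a row vector $f$ by the pair $(fv_0,fV)$. Thus $a=(1,0)$ and $M_i=(h_i,\tilde M_i)$, where $\tilde M=MV$. By induction $\tilde M$ has a list of schemes.

Suppose the inequality $av\le\beta$ has been derived, with $\beta\in\mathbf Z$. Put $\tilde u_i=u_i-h_i\beta$ for $i\le k$. Take a scheme $(\nu^j)$ for $\tilde M$, and let it derive the rows $\tilde M_{k+j}$ and, from $\tilde u$, the values $\tilde u_{k+j}$. We lift it as follows. Let $h_{k+j}$ be the least positive integer that is at least $\sum_i\nu^j_ih_i$. In step $j$, apply $\nu^j$ to the original inequalities and those already lifted, and apply the multiplier $h_{k+j}-\sum_i\nu_i^jh_i$ to $av\le\beta$. These multipliers are non-negative and depend on neither $u$ nor $\beta$. Since $h_{k+j}\beta$ is an integer, induction on $j$ shows that step $j$ derives

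$$\text{the row }(h_{k+j},\tilde M_{k+j})\quad\text{with right hand side}\quad \tilde u_{k+j}+h_{k+j}\beta .$$

The last row is a positive integer multiple of $a$. One more step divides by that integer and rounds down. We call these steps together a *pass*. If $(\nu^j)$ refutes $\tilde u$, the pass ends with $av\le\beta'$ for some $\beta'\le\beta-1$.

Let $q=2\omega+1$. We add to the list every scheme of the following form.

1. Derive $av\le\lfloor\lambda u\rfloor$, where $\lambda\in\mathcal D$ and $a=\lambda M$.
2. Make $q$ passes in succession, each with any scheme from the list for $\tilde M$.
3. Combine the original inequalities and the last bound on $av$ by a generator of an extreme ray of $\{\rho\ge0:\rho\binom Ma=0\}$.

Suppose $Q_u$ is non-empty and has no integer point. Take $\lambda$ from Lemma 2.2.2. For every integer $\beta$ the system $\tilde M\tilde v\le\tilde u$ has no integer solution, since $\beta v_0+V\tilde v$ would lie in $Q_u$. Hence each pass can be chosen to lower the bound on $av$. The last bound is then at most $\lambda u-2\omega-1$, which every point of $Q_u$ violates. By Farkas' lemma some choice in step 3 refutes $u$.

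The entries of $\tilde M$ have $O(\log H)$ bits, so the claims about lengths and multipliers follow by induction. If each list for an $\tilde M$ has at most $T$ members, our list has at most $(k+1)^{r+1}(1+|\mathcal D|T^q)$. We may therefore take $\kappa(0)=0$ and $\kappa(r)=r-1+q\,\kappa(r-1)$. □

### 2.3 Construction of the Reformulation

Assume $r\ge1$. Let the columns of $B\in\mathbf Z^{n\times r}$ be a basis of $\ker A\cap\mathbf Z^n$. By lifting a basis of the lattice $\mathbf ZA$, choose a rational matrix $E$ with $AE=I$ and $Eb\in\mathbf Z^n$ for all $b\in\mathbf ZA$. For such $b$, the fiber consists of the points $Eb-Bv$ with $v\in\mathbf Z^r$ and $Bv\le Eb$. For $b\in\mathbf NA$, let $v^*(b)$ correspond to the optimum.

**Lemma 2.3.1** *One can choose $B$ and a non-singular $W\in\mathbf Z^{r\times r}$, both with entries of $O(\log\Delta)$ bits, such that:*

*(1) for each row $w$ of $W$ and each $b\in\mathbf NA$, the vector $v^*(b)$ maximizes $wv$ subject to $Bv\le Eb$, $v\in\mathbf Z^r$;*

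*(2) $cBW^{-1}\ge0$.*

*If ties are broken lexicographically, matrices satisfying (1) and (2) can be found in polynomial time.*

Proof: The kernel lattice contains $r$ independent vectors with entries at most $\Delta$ in absolute value, so it has a basis $B$ with entries at most $r\Delta$. By Cramer's rule the vectors in $\Gamma=\{v:Bv\in\mathcal G\}$ have entries of $O(\log\Delta)$ bits.

Let $C=\{w:wv\ge0\text{ for all }v\in\Gamma\}$. Every $w\in C$ has property (1), because $wv$ never decreases on a walk to the optimum. Also $cB\in C$. The tail and head of any kernel vector walk to the same optimum, so $\Gamma$ spans $\mathbf R^r$ and $C$ is pointed. A non-empty sum of improving vectors is improving and hence non-zero, so $C$ is full dimensional.

By Carathéodory's theorem, $cB$ lies in the cone spanned by $r$ independent extreme rays of $C$. Each ray is determined by $r-1$ elements of $\Gamma$, so it has an integral generator with entries of $O(\log\Delta)$ bits. Take these generators as the rows of $W$.

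For the last statement, scale $c$ to be integral. Compute a basis $B$ and an integer $S$ exceeding the absolute values of all entries in $\mathcal G$ and $\Gamma$. The vector $\tilde c=S^nc+(S^{n-1},\dots,S,1)$ satisfies $\tilde cg\ge1$ on $\mathcal G$. The vectors obtained from $S\tilde cB$ by adding or subtracting a unit vector therefore lie in $C$, and they span $\mathbf R^r$. Take $cB$ as a row of $W$ if it is non-zero, and complete $W$ with these vectors. □

**Construction.** We first write a program whose unknowns are integers of either sign. It has a vector $\bar x\in\mathbf Z^n$ of unknowns, fixed by the equation $\bar x=Eb$. It also has one *chain* for each row $w$ of $W$, built as follows.

Let $\sigma_1,\dots,\sigma_T$ be the schemes of Theorem 2.2.3 for $M=\binom B{-w}$. By Lemma 2.3.1(1) with $b=0$ and Farkas' lemma, the system $\mu B=w$, $\mu\ge0$ is solvable. Take a basic solution $\mu$, and let $\theta_0$ stand for $\mu\bar x$. The chain has one *block* for each scheme $\sigma_p=(\lambda^1,\dots,\lambda^L)$. The block has its own unknowns $\theta_p,\eta_1,\dots,\eta_{L-1}$ and the inequalities

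$$\theta_p\le\theta_{p-1},\tag{a}$$

$$\eta_j\le\lambda^j\cdot(\bar x,\,-\theta_p,\,\eta_1,\dots,\eta_{j-1})\qquad(j=1,\dots,L),\tag{b}$$

where $\eta_L$ stands for $0$. Let $\Theta\in\mathbf Z^r$ list the last unknowns $\theta_T$ of the $r$ chains. The linear map $P$ sends a solution to $\bar x-BW^{-1}\Theta$, and the cost is $c'=cP$.

To reach standard form, clear denominators in each inequality and add a slack variable. Write every unknown as the difference of two non-negative variables, its *halves*. The resulting matrix $A'$ has full row rank, and the right hand side is $Db=(Eb,0)$. Ties are broken lexicographically. The slack variables come first, chain by chain and block by block, in the order in which the inequalities are written above.

A general right hand side gives $\bar x$ an arbitrary value and adds a constant to each inequality. By (a), $\Theta$ is still bounded above. By Lemma 2.3.1(2), every program in the new family is therefore bounded.

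We use three kinds of moves.

(i) Raise one unknown $\eta_j$ by 1.

(ii) In one block, raise $\theta_p$ by 1 and add $(\delta_1,\dots,\delta_{L-1})$ to $(\eta_1,\dots,\eta_{L-1})$, where each $\delta_j$ is the floor or the ceiling of $\lambda^j\cdot(0,-1,\delta_1,\dots,\delta_{j-1})$.

(iii) Lower both halves of one unknown by 1.

In (i) and (ii), an unknown is raised by adding to its positive half and lowered by adding to its negative half, and the slack variables are adjusted. Such a move applies exactly when all inequalities still hold after it. A block has at most $2^{L-1}$ moves of kind (ii), whatever the size of its multipliers.

**Lemma 2.3.2** *These moves form a test set for $IP_{\{A',c'\}}$.*

Proof: No move lowers an entry of $\Theta$, so none raises the cost. In each move, the first variable that changes goes down. For (i) this is the slack of the $j$th inequality (b), and for (ii) it is the slack of (a). Thus all moves are improving, and none applies at the optimum. It suffices to show that each fiber has at most one point at which no move applies.

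Fix any right hand side and any block. For $\theta\in\mathbf Z$, put $\theta_p=\theta$ and define $\eta_1(\theta),\dots,\eta_{L-1}(\theta)$ in turn as the largest integers allowed by the first $L-1$ inequalities (b). Call $\theta$ *admissible* if the last inequality (b) then holds. The multipliers are non-negative, so each $\eta_j(\theta)$ is non-increasing in $\theta$, and every integer below an admissible one is admissible. Moreover $\lfloor\xi+\rho\rfloor-\lfloor\xi\rfloor$ always equals $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$. Hence $\eta(\theta+1)-\eta(\theta)$ is one of the vectors $\delta$ in (ii).

Suppose no move applies at some point. Raising $\eta_j$ can violate only its own inequality, so $\eta=\eta(\theta_p)$, and $\theta_p$ is admissible. If $\theta_p+1$ were admissible and satisfied (a), a move of kind (ii) would apply, since raising $\theta_p$ only relaxes the next block. So $\theta_p$ is the largest admissible integer satisfying (a). This determines the unknowns, block by block. By (iii) one half of each unknown is zero, so the point is determined. □

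**Theorem 2.3.3** *For fixed corank $r\ge1$, every family $IP_{\{A,c\}}$, with any term order, has a faithful reformulation of size at most $n^{O(1)}(\log\Delta)^{\kappa(r)}$ in which the entries of $A'$ have $O(\log\Delta)$ bits. The bounds do not depend on $c$. If ties are broken lexicographically, a faithful reformulation and a test set for it can be computed in time polynomial in the encoding length of $A$ and $c$.*

Proof: Each block contributes $O(1)$ variables and $O(1)$ moves, and $\bar x$ contributes $O(n)$ of each. The bounds on size, entries and running time now follow from Theorem 2.2.3 and Lemmas 2.3.1 and 2.3.2. It remains to verify Definition 2.1.1.

Let $x=Eb-Bv$ lie in the $b$-fiber. In the chain of $w$, put $\theta_p=wv$ and $\eta_j=M_{n+1+j}v$ in every block, where $M_{n+1+j}$ is the $j$th row derived by that block's scheme. Since $Mv\le(\bar x,-\theta_p)$, all inequalities hold. We obtain a point of the $Db$-fiber that $P$ maps to $x$. Take such lifts of the unit vectors as the columns of $U$. Then $A'U=DA$, $PU=I$ and $c'U=c$.

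For the right hand side $Db$ with $b\in\mathbf ZA$, an integer $\theta$ is admissible in block $p$ exactly when $\sigma_p$ does not refute $(Eb,-\theta)$. By Theorem 2.2.3, $\theta$ is therefore admissible in all blocks of the chain of $w$ if and only if

$$Bv\le Eb,\quad wv\ge\theta\qquad\text{for some }v\in\mathbf Z^r.\tag{$*$}$$

At the optimum, $\theta_T$ is admissible in all blocks, because $\theta_T\le\theta_p$ for all $p$. So $(*)$ holds for $\theta_T$ whenever the $Db$-fiber is non-empty, and then the $b$-fiber is non-empty too. If $b\notin\mathbf ZA$, then $Eb$ is not integral and the $Db$-fiber is empty. This proves condition (1).

Now let $b\in\mathbf NA$ and $\gamma=wv^*(b)$. By $(*)$ and Lemma 2.3.1(1), $\theta_T\le\gamma$ at the optimum. On the other hand, $\gamma$ is admissible in all blocks and $\gamma\le\mu Eb=\theta_0$. The description of the optimum in Lemma 2.3.2 then gives $\theta_p\ge\gamma$ by induction on $p$. Hence $\Theta=Wv^*(b)$, and $P$ maps the optimum to $Eb-Bv^*(b)$. Since $c'=cP$, the optimal values agree. □

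For three variables and one equation the theorem gives size $O(\log\Delta)$, whereas the family of Example 2.1.2 has $|\mathcal G|\ge\Delta-1$.

## 3 Lower Bounds for All Reformulations

We now show that the dependence on $\Delta$ in Theorem 2.3.3 is right up to the exponent, and that the corank must be restricted. No bound on the entries of $A'$, $c'$ or $D$ is assumed. Constants in this section are absolute.

### 3.1 Knapsack Problems in Three Variables

Reformulations of a given size cannot be counted directly, since their entries are unbounded. We first replace the walk by a condition involving only real linear inequalities. It is similar in spirit to the reachability criterion for continuous Petri nets [9].

Let $g_1,\dots,g_t$ be a test set for a family with cost $c$. Call $y\in\mathbf N^n$ *fractionally improvable* if there are distinct indices $k_1,\dots,k_p$ with $cg_{k_p}>0$ such that, for each $i\le p$, the system

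$$y-\sum_{l<i}\lambda_lg_{k_l}\ \ge\ g_{k_i}^+,\qquad\lambda_1,\dots,\lambda_{i-1}\ge0,$$

has a real solution. The solution may depend on $i$.

**Lemma 3.1.1** *If $y$ is not cheapest, then $y$ is fractionally improvable. If $y$ is fractionally improvable, then $2^ty$ is not cheapest.*

Proof: For the first claim, walk from $y$ to the optimum. List the elements used in order of first use, stopping at the first one of positive cost. The point reached just before the first use of $g_{k_i}$ gives a solution of the $i$th system.

For the second claim, we construct points $z_i\ge g^+_{k_i}$ in the fiber of $2^{i-1}y$ with $cz_i\le2^{i-1}cy$. Given $z_1,\dots,z_{i-1}$ and a solution $\lambda$ of the $i$th system, put

$$z_i=y+\sum_{l<i}\big(z_l-\lceil\lambda_l\rceil g_{k_l}\big)=\Big(y-\sum_{l<i}\lambda_lg_{k_l}\Big)+\sum_{l<i}\Big(z_l-(\lceil\lambda_l\rceil-\lambda_l)g_{k_l}\Big).$$

The first expression shows that $z_i$ is integral and has the required right hand side and cost. In the second, each term of the last sum is non-negative, since $z_l\ge g^+_{k_l}$. Thus $z_i\ge g_{k_i}^+$. Finally $z_p-g_{k_p}$ is feasible and costs less than $2^{p-1}y$, and $2^{p-1}y\le2^ty$. □

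Let $\mathcal K(a,N)$ be the family $Min\ x_3:ax_1+Nx_2+x_3=b,\ x\in\mathbf N^3$. The next lemma builds $a/N$ from a continued fraction with prescribed signs.

**Lemma 3.1.2** *Let $R\ge3$, $K$ and $\ell$ be positive integers with $2K^2(R+1)^{\ell-1}<(R-1)^\ell$. Put $X_i=((R+1)^{i-1},\,0,\,(R+1)^{\ell-i})$ for $1\le i\le\ell$. For every $\epsilon\in\{1,-1\}^\ell$ there are integers $1<N<a\le3(R+1)^\ell$ such that, in $\mathcal K(a,N)$, the point $X_i$ is not cheapest if $\epsilon_i=1$, and $KX_i$ is cheapest if $\epsilon_i=-1$.*

Proof: Put $\epsilon_0=1$ and $\tau_i=-\epsilon_{i-1}\epsilon_i$. Define two integer sequences by

$$j_{i+1}=Rj_i+\tau_ij_{i-1},\qquad e_{i+1}=Re_i+\tau_ie_{i-1}\qquad(1\le i\le\ell).$$

The first runs forwards from $j_0=0$, $j_1=1$. The second runs backwards from $e_{\ell+1}=0$, $e_\ell=\epsilon_\ell$. By induction the $j_i$ increase, and $0<j_i\le(R+1)^{i-1}$ for $i\ge1$. By backward induction $e_i$ has sign $\epsilon_i$, and

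$$(R-1)|e_i|\le|e_{i-1}|\le(R+1)|e_i|\qquad(1\le i\le\ell).$$

In particular $|e_i|\le(R+1)^{\ell-i}$.

Put $N=e_0$ and $a=2N-e_1$. Then $(R-1)^\ell\le N\le(R+1)^\ell$ and $N<a<3N$. The number $aj_i+e_i$ is divisible by $N$ for $i=0,1$, and hence for all $i$.

If $\epsilon_i=1$, subtracting $(j_i,\,-(aj_i+e_i)/N,\,e_i)$ from $X_i$ gives a solution of lower cost.

Let $\epsilon_i=-1$ and write $KX_i=(\xi,0,\zeta)$, so that $2\xi\zeta<N$. A solution of lower cost has the form $(\xi-j,\,y,\,\zeta-e)$ with $j\le\xi$, $0<e\le\zeta$ and $aj+e=Ny\ge0$. Since $e<a$, we have $j\ge0$. Therefore $0<j_ie-je_i\le2\xi\zeta<N$. But $j_ie-je_i=j_i(aj+e)-j(aj_i+e_i)$ is divisible by $N$, a contradiction. □

We finish by counting sign patterns, in the manner of Goldberg and Jerrum [10]. By Warren's theorem [21], in the form given in [16, Theorem 6.2.1], $q$ polynomials of degree at most $d$ in $p\ge2$ real variables take at most $(50dq)^p$ sign patterns in $\{-,0,+\}^q$.

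**Theorem 3.1.3** *For every sufficiently large $s$ there are $N<a\le2^{19s^4}$ such that $\mathcal K(a,N)$ has no reformulation of size at most $s$. Thus knapsack problems in three variables with coefficients at most $\Delta$ can require size $\Omega((\log\Delta)^{1/4})$.*

Proof: Take $\ell=6s^3$, $K=2^s$ and $R=8^s$. For large $s$ these satisfy the hypothesis of Lemma 3.1.2, and $3(R+1)^\ell\le2^{19s^4}$. Suppose that each of the $2^\ell$ resulting families has a reformulation of size at most $s$.

Consider one such reformulation, with $\mathcal G'=\{g_1,\dots,g_t\}$. The three unit vectors are cheapest in $\mathcal K(a,N)$. Take the optima for the right hand sides $Da$, $DN$ and $D1$ as the columns of $U$. Then $A'U=DA$ and $c'U=c$, so $x$ is cheapest if and only if $Ux$ is. By Lemmas 3.1.1 and 3.1.2, $UX_i$ is fractionally improvable if and only if $\epsilon_i=1$.

There are at most $(s+1)^22^s$ choices for $n'$, $t$ and the set $\{k:c'g_k>0\}$. Fix one. Regard the entries of $U$, of the $g_k$ and of the $g_k^+$ as real variables. There are at most $5s^2$ of them.

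After slack variables are added, each system in the definition of fractional improvability is solvable if and only if it has a basic feasible solution. By Cramer's rule, this is decided by the signs of the maximal minors of the matrices

$$[\,g_1\ \cdots\ g_t\ \ I\ \ UX_i-g_k^+\,],\qquad i\le\ell,\ k\le t .$$

Each matrix has at most $s+1$ columns, and the $X_i$ do not depend on $\epsilon$. So $\epsilon$ is determined by the signs of at most $\ell s2^{s+1}$ fixed polynomials of degree at most $s$. It follows that

$$2^{6s^3}\le(s+1)^22^s\,(50\,\ell s^22^{s+1})^{5s^2}=2^{5s^3+O(s^2\log s)},$$

which is false for large $s$. □

### 3.2 The Assignment Problem

To a family $\mathrm{IP}_{\{A,c\}}$ we attach a monotone Boolean function $f$ on the subsets of $\{1,\dots,n\}$. We put $f(F)=1$ if some $x\in\mathbf N^n$ supported in $F$ is not cheapest. A *monotone circuit* consists of two-input AND and OR gates, and may use constants.

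**Observation 3.2.1** *For a real vector $x\ge0$ with support $F$, the following are equivalent: (1) $f(F)=0$; (2) $x$ is optimal for the linear relaxation with right hand side $Ax$; (3) some vector $c-yA\ge0$ vanishes on $F$.*

Indeed, (2) and (3) are equivalent by complementary slackness, and (3) implies (1). If (3) fails, the indicator vector $\mathbf 1_F$ is beaten by a rational solution, so some multiple of $\mathbf 1_F$ is not cheapest.

Call a set of indices *closed* if it contains $\mathrm{supp}(g^-)$ whenever it contains $\mathrm{supp}(g^+)$, for all $g\in\mathcal G$. Let $\overline F$ be the least closed set containing $F$.

**Lemma 3.2.2** *We have $f(F)=1$ if and only if $\mathrm{supp}(g^+)\subseteq\overline F$ for some $g\in\mathcal G$ with $cg>0$. Hence $f$ has a monotone circuit with $O((n+|\mathcal G|)^3)$ gates.*

Proof: Suppose $x$ is supported in $F$ and is not cheapest. Every point on a walk from $x$ to the optimum is supported in $\overline F$, and some step of the walk has positive cost.

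Conversely, let $f(F)=0$. Take $\bar c=c-yA\ge0$ vanishing on $F$, and let $Z$ be its set of zeros. If $g\in\mathcal G$ and $\mathrm{supp}(g^+)\subseteq Z$, then $0\le cg=\bar cg=-\bar cg^-\le0$. Hence $cg=0$ and $\mathrm{supp}(g^-)\subseteq Z$. So $Z$ is closed, contains $\overline F$, and supports the tail of no element of positive cost.

The set $\overline F$ is obtained in $n$ rounds, each of which adds the supports of all heads whose tails are already supported. Each round, and the final test, takes $O(n|\mathcal G|)$ gates. □

The next theorem permits more than Definition 2.1.1 does, namely a shift of the right hand side and a bounded error.

**Theorem 3.2.3** *Let $IP_{\{A',c'\}}$ be a family with $s=n'+|\mathcal G'|$. Suppose $Db+b_0\in\mathbf NA'$ for all $b\in\mathbf NA$, and that $\varphi'(Db+b_0)-\varphi(b)$ is bounded on $\mathbf NA$. Then $f$ has a monotone circuit with $O(s^3+ns)$ gates.*

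Proof: Let $\psi$ and $\psi'$ be the optimal values of the linear relaxations. They are continuous and positively homogeneous on the closed cones spanned by the columns of $A$ and $A'$. By the proximity theorem of Cook, Gerards, Schrijver and Tardos [6], $\varphi-\psi$ and $\varphi'-\psi'$ are bounded on feasible right hand sides. Apply the hypothesis to $Kb$, divide by $K$, and let $K\to\infty$. This shows that $\psi'(Db)$ is defined and equals $\psi(b)$ for all $b\in\mathbf NA$.

Let $J=\{i:f(\{i\})=0\}$, and let $a_i$ be the $i$th column of $A$. For $i\in J$ we have $c_i=\psi(a_i)$. So there is a real $u_i\ge0$ with $A'u_i=Da_i$ and $c'u_i=c_i$. For $F\subseteq J$, the vector $\sum_{i\in F}u_i$ is then optimal for its linear relaxation if and only if $\mathbf 1_F$ is. By Observation 3.2.1,

$$f(F)=f'\Big(\bigcup_{i\in F}\mathrm{supp}(u_i)\Big).$$

If $F\not\subseteq J$, then $f(F)=1$. So $O(nn')$ OR gates turn the circuit for $f'$ from Lemma 3.2.2 into a circuit for $f$. □

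Consider the family

$$\mathcal A_h:\qquad Min\ \sum_ip_i+\sum_jq_j\ :\quad p_i+q_j-z_{ij}=b_{ij},\quad p_i,q_j,z_{ij}\in\mathbf N\quad(1\le i,j\le h).$$

It is the dual of the assignment problem with weights $b_{ij}$. Its matrix is totally unimodular of corank $2h$, so its programs are solvable in polynomial time.

Let $\mathrm{PM}_h$ be the Boolean function of $h^2$ variables that decides whether a subgraph of $K_{h,h}$ has a perfect matching. Razborov [18] proved that monotone circuits for $\mathrm{PM}_h$ need $h^{\Omega(\log h)}$ gates. Cavalar, Göös, Riazanov, Sofronova and Sokolov [3] improved the bound to $2^{h^{\Omega(1)}}$.

**Corollary 3.2.4** *Every reformulation of $\mathcal A_h$ has size $2^{h^{\Omega(1)}}$. This remains true if a shift and a bounded error are allowed as in Theorem 3.2.3.*

Proof: For a subgraph $G$ of $K_{h,h}$, let $F_G$ consist of all $p_i$, all $q_j$, and those $z_{ij}$ with $ij\notin G$. Condition (3) of Observation 3.2.1 for $F_G$ asks for a doubly stochastic matrix $y$ supported in $G$. By Birkhoff's theorem, $f(F_G)=0$ if and only if $G$ has a perfect matching.

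In a monotone circuit for $f$, set the inputs $p_i$ and $q_j$ to 1. Then exchange AND with OR, and 0 with 1. By De Morgan's laws the result computes $\mathrm{PM}_h$. Theorem 3.2.3, with $n=h^2+2h$, and the bound of [3] complete the proof. □

## 4 Comparison with Other Known Descriptions of Integer Programs

The generating functions of [1] and [7] describe the Gröbner basis of the original family, and Theorem 2.3.3 replaces that family by another. The parametric algorithms of Kannan [12] and of Eisenbrand and Shmonin [8] divide the right hand sides into polynomially many regions and list candidate solutions in each. In our reformulation a single list of vectors serves all right hand sides, and the only test is whether a subtraction leaves a non-negative point.

Blair and Jeroslow [2] showed that feasibility and the optimal value can both be expressed through linear forms, non-negative combinations, maxima and rounding. Theorem 2.2.3 gives a feasibility test of this kind that has polynomial size in fixed dimension. Bounding the objective directly by cuts can take exponentially many rounds, since the Chvátal rank of a triangle can be exponential in its encoding length [19, Chapter 23]. This is why Section 2.3 makes the objective value an unknown and uses the schemes only to refute.

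Yannakakis [22] bounds the number of inequalities in an extended formulation. The assignment problem and its dual already have few inequalities, so the obstruction in Corollary 3.2.4 lies in the number of moves. A closer result is that of Jerrum and Snir [11], who proved an exponential bound for computing optimal assignments by minima and sums alone. Corollary 3.2.4 admits arbitrary integer programs with their test sets, and has a weaker exponent. Monotone Boolean functions defined by linear programs, including the matching function, were studied by Oliveira and Pudlák [17].

Our bounds do not match exactly. For knapsack problems in three variables, the least size in the worst case lies between $\Omega((\log\Delta)^{1/4})$ and $O(\log\Delta)$. We also do not know whether the exponents in Theorem 2.3.3 can be made independent of $r$ at the price of a factor depending only on $r$.
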